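# The Price of Correct Rankings in the Ranking Game for Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The ranking game of Sikchi et al. (2023) trains a reward by applying one loss to two kinds of data: the ranking of the learner below the expert, and offline rankings of total weight $\beta$. We determine, up to constant factors, how well any choice of this loss can imitate. The setting is learning from observation in finite MDPs with a fixed discount, an optimal expert, correct rankings and unlimited data.

For the regression loss of Sikchi et al., the worst-case normalized imitation gap at an exact equilibrium is $\Theta(\sqrt\beta)$. Our main result covers every loss that reads $m$ rollouts of each behavior at a time, does not use the transition kernel, and always admits an equilibrium. For $\beta\le 1/2$ and normalized policy error $\epsilon\le 1$, the best worst-case gap among these losses is $\Theta(\epsilon+\beta/m^2)$. We also give the rate for larger $\beta$. The lower bound needs no convexity, and a convex polynomial loss attains it. With no limit on rollouts, a smoothed logarithmic loss has a guarantee arbitrarily close to $\epsilon/(1-\beta)$. This is exactly optimal when $1/(1-\beta)$ is an integer and $\epsilon$ is small.

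## 1 Introduction

An agent that imitates from observations has to discover which actions reproduce the expert's states. Rankings of other behaviors are cheap to obtain and can guide that search. The ranking game of Sikchi et al. (2023) combines the two sources by treating imitation as one more ranking: the learner is worse than the expert. A reward agent fits all rankings with a common loss, and a policy agent maximizes the fitted reward.

Their Theorem 4.1 covers the game without offline rankings. It shows that, under their regression loss $L_k$, the imitation gap vanishes with the reward and policy errors. They observe that extra rankings can weaken this bound by changing the effective margin $k$, and they hypothesize that easier policy optimization compensates. In their Appendix D they also suggest that offline preferences shape the reward while leaving the expert optimal. This raises two questions. Does the guarantee survive when every offline ranking is correct? If it does not, can a better ranking loss restore it?

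The first answer is no. In a four-state MDP, one correct ranking of weight $\beta$ makes a policy with gap of order $\sqrt\beta$ the unique best response to every exactly fitted reward.

Our main contribution answers the second question. A loss computed from $m$ rollouts per behavior sees only the first $m$ moments of the population of behaviors in its dataset. We show that these moments can hide a suboptimal learner among correctly ranked offline behaviors. For $\beta\le1/2$ this forces a worst-case gap of order $\beta/m^2$ on every such loss that always admits an equilibrium. We construct a loss that matches the bound.

In summary, for state-only games in which one kernel-independent loss is applied to all rankings, we find (a) the error floor of $L_k$, (b) the smallest floor possible with $m$ rollouts per behavior, and (c) the best dependence on policy error when rollouts are unlimited.

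## 2 Related Work

| Ranking loss | Rollouts per behavior | Worst-case gap | Result |
|---|---|---|---|
| Regression loss $L_k$ | 1 | $\Theta(\sqrt\beta)$ | Theorem 1 |
| Any, e.g. cross-entropy or Bradley–Terry | 1 | $\Omega(\beta)$ | Proposition 5 |
| Supremum loss | 1 | $\Theta(\beta)$ | Proposition 5, Lemma A.2 |
| Best loss that always has equilibria | $m$ | $\Theta(\beta/m^2)$ | Theorem 2 |
| Logarithm with smoothing $\eta$ | unlimited | at most $2\eta$ | Theorem 3 |

*Table 1: Imitation gaps at exact equilibria, with correct offline rankings of weight $\beta\le1/2$ and a fixed discount.*

**Guarantees for Imitation Games:** Xu et al. (2020) convert divergences between visitations into return gaps. Swamy et al. (2021) prove matching upper and lower bounds for moment-matching games. Al-Hafez et al. (2023) study the mixture $\chi^2$ divergence that also underlies $L_k$. These results do not involve offline rankings.

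**Combining Demonstrations and Preferences:** Taranovic et al. (2023) and Saha & Das (2026) add a separate preference loss to a discriminator. Kim et al. (2024) impose comparisons as linear constraints. Kim et al. (2026) show that a Bradley–Terry estimator fitted to suboptimal demonstrators can leave the optimal policy suboptimal by a constant. Their counterexample concerns one estimator without an optimal demonstrator. Our lower bound applies to a whole class of losses, even when an optimal expert's trajectory law is known exactly.

**Consistency and Moment Matching:** The closest conceptual predecessor is Duchi et al. (2013). In supervised ranking, they show that common convex pairwise surrogates are inconsistent, and they restore consistency with U-statistics of growing order. We study equilibria of a game and obtain matching bounds at each finite order. Moment matching is a standard route to lower bounds (Wu & Yang, 2016), including for populations observed through small groups of samples (Tian et al., 2017). The inequality behind our logarithmic loss is the first-order condition of Nash bargaining and proportional fairness (Nash, 1950; Kelly, 1997).

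## 3 Background

We consider finite MDPs with state space $\mathcal S$ and a fixed discount $\gamma\in(0,1)$. A policy $\pi$ has a state-trajectory law $P^\pi$ and a normalized discounted state visitation $\rho^\pi$. Rewards lie in $[0,1]^{\mathcal S}$. We use the normalized return $\langle\rho^\pi,R\rangle$, which is $1-\gamma$ times the usual return. For true reward $r$ and expert $\pi^E$, the imitation gap is
$$\operatorname{gap}(\pi)=\langle\rho^E-\rho^\pi,r\rangle .$$

**Ranking Losses:** For a ranking $\pi^-\preceq\pi^+$, the regression loss of Sikchi et al. is
$$L_k=\langle\rho^-,R^2\rangle+\langle\rho^+,(R-k)^2\rangle .$$
We take $k=R_{\max}=1$. Setting $k=R_{\max}$ gives their strongest bound. A *gap loss* has the form $\phi(\langle\rho^+-\rho^-,R\rangle)$. The supremum loss is the case $\phi(z)=-z$.

**Menu MDPs:** All our examples have one start state $s_0$ and a set of absorbing terminal states. Each action at $s_0$ is a distribution on the terminal states, and we call the set of actions the *menu*. We identify a policy with its terminal law $\nu$, which lies in the convex hull of the menu. Writing $\mathbf 1_s$ for unit mass on $s$, its visitation is $(1-\gamma)\mathbf 1_{s_0}+\gamma\nu$. Return differences therefore equal $\gamma\langle\nu-\nu',R\rangle$. The state-trajectory law is linear in $\nu$ and does not otherwise depend on the menu.

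## 4 The Price of Correct Rankings

We first define the game for an arbitrary reward agent. We then treat $L_k$, losses with finitely many rollouts, and unrestricted losses.

### 4.1 The Game with Offline Rankings

Fix $\alpha\in(0,1)$, and put $\beta=1-\alpha$ and $b=\beta/\alpha$. An *instance* consists of:

- an MDP, a true reward $r$, and an expert that is optimal for $r$;
- finitely many offline rankings $\pi_i^-\preceq\pi_i^+$ between policies of this MDP, with weights $\beta_i\ge0$ summing to $\beta$.

Every offline ranking must be strictly correct: $\langle\rho_i^+-\rho_i^-,r\rangle>0$.

When the learner plays $\pi$, the dataset $\mathcal D_\pi$ is a probability distribution on ordered pairs of trajectory laws. It gives weight $\alpha$ to $(P^\pi,P^E)$ and weight $\beta_i$ to $(P^{\pi_i^-},P^{\pi_i^+})$. This is the weighted dataset in Section 4.2.1 of Sikchi et al.

**Reward Rules:** A *rule* $\mathcal A$ maps each dataset to a nonempty set of rewards. It may be tuned to $\mathcal S$, $\gamma$, $\alpha$ and the policy error. It receives neither the transition kernel nor a label marking the learner's pair. A rule has *order $m$* if it depends on the dataset only through
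$$\mathbb E_{(P,P')\sim\mathcal D}\big[P^{\otimes m}\otimes P'^{\otimes m}\big].$$
This is the law of a batch formed by drawing a ranking and then $m$ independent rollouts of each of its behaviors. Order $\infty$ means no restriction.

Minimizing the expectation of any loss on such batches is a rule of order $m$, provided the minimum is attained. The reward class and regularizer are arbitrary. Order one includes $L_k$, the supremum loss, discriminator cross-entropy (Ho & Ermon, 2016), and the Bradley–Terry loss on trajectory pairs (Brown et al., 2019).

**Equilibria:** A pair $(\pi,R)$ is an *$\epsilon$-equilibrium* if $R\in\mathcal A(\mathcal D_\pi)$ and
$$\langle\rho^\pi,R\rangle\ge\max_{\pi'}\langle\rho^{\pi'},R\rangle-\epsilon .$$
It is *exact* if $\epsilon=0$. This is the solution concept of their Theorem 4.1 with no sampling error and $\epsilon=(1-\gamma)\epsilon_\pi$.

A rule *guarantees gap $g$* if every instance has an $\epsilon$-equilibrium and every $\epsilon$-equilibrium has gap at most $g$. Requiring existence excludes vacuous guarantees. Let $G_m(\alpha,\epsilon)$ be the infimum of the gaps guaranteed by rules of order $m$.

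Exact equilibria exist for $L_k$ and for continuous convex gap losses, by Kakutani's theorem. Indeed, the visitations form a polytope, the policy's payoff is bilinear, and the loss is jointly continuous and convex in $R$.

### 4.2 The Regression Loss $L_k$

**Theorem 1.** *(Square-root floor of $L_k$)*

*(a) For every $\beta\in(0,1)$ there is a four-state instance with one offline ranking and an action $q$ with the following properties. For every learner policy, $q$ is the unique best response to the minimizer of the weighted loss $L_k$. Moreover, $\operatorname{gap}(q)\ge\gamma\sqrt\beta/5$.*

*(b) In any instance, suppose $R$ is within $\xi$ of minimizing the weighted loss on $\mathcal D_\pi$, and $\pi$ is $\epsilon$-optimal for $R$. Then*
$$\operatorname{gap}(\pi)\le\frac{\sqrt{2(\alpha\epsilon+\beta+\xi)}}{\alpha}.$$

*Proof.* Part (a) is proved in Section 5.1 and part (b) in Appendix A.1. ∎

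**Comments on Theorem 1:** Since gaps are at most one, the worst exact-equilibrium gap is $\Theta(\sqrt\beta)$ for all $\beta$. Replacing $k$ by a positive effective margin in the original bound cannot account for this, because that bound would still vanish at zero error.

Part (a) also covers mixtures of past policies. An iteration that fits the reward exactly to current or aggregated visitations and then best responds reaches $q$ in one step and stays there, even if it starts at the expert.

Part (b) remains valid for $\beta=0$. The generalization assumption of Sikchi et al. gives $\xi\le4\epsilon_r$, so their dependence $\epsilon_r^{1/4}$ improves to $\epsilon_r^{1/2}$.

### 4.3 The Best Possible Ranking Loss

**Theorem 2.** *(Optimal guarantee at order $m$) For every integer $m\ge1$, every $\alpha\in(0,1)$ and every $\epsilon\ge0$,*
$$\frac{\gamma}{302}\min\Big\{1,\ \frac{\epsilon}{\alpha}+\frac{\beta}{\alpha m^2}\Big\}\ \le\ G_m(\alpha,\epsilon)\ \le\ 18\min\Big\{1,\ \frac{\epsilon}{\alpha}+\frac{\beta}{\alpha m^2}\Big\}.$$
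*The lower bound uses only rankings of the form $\pi_i^-\preceq\pi^E$. The upper bound is attained by a convex polynomial gap loss chosen according to $m$ and $\epsilon$.*

*Proof.* See Appendices A.2–A.5. ∎

**Comments on Theorem 2:** More data cannot remove this floor, since the rule already knows the exact batch law. The floor persists when the learner's pair has almost all the weight. Moving the learner by a distance of order $\beta/m^2$ can then be cancelled exactly by reweighting the offline rankings.

Equal moments alone do not prove the theorem. The hidden learner must also best respond to whichever reward the rule selects. In addition, a single true reward must make the expert optimal and all rankings correct. We meet these conditions by choosing the learner's position and the true reward after the rule has selected its reward.

For unrestricted rules we can identify the constant. Write $z_+=\max\{z,0\}$. For $\eta>0$, let $\phi_\eta$ be a gap loss with derivative $-1/(z_++\eta)$. Thus $\phi_\eta(z)=-\log(z+\eta)$ for $z\ge0$, extended linearly to the left.

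**Theorem 3.** *(Optimality of the logarithmic loss)*

*(a) Every $\epsilon$-equilibrium $(\pi,R)$ of $\phi_\eta$ has $\operatorname{gap}(\pi)\le(\epsilon+\eta)/\alpha$. For every offline ranking it also satisfies*
$$\langle\rho_i^+-\rho_i^-,R\rangle_+\ \ge\ \beta_i\langle\rho_i^+-\rho_i^-,r\rangle-\eta .$$

*(b) With $n=\lfloor1/\alpha\rfloor$, we have $G_\infty(\alpha,\epsilon)\ge\min\{n\epsilon,\ \gamma n/(n+1)\}$.*

*Hence $G_\infty(\alpha,\epsilon)=\epsilon/\alpha$ whenever $1/\alpha$ is an integer and $\epsilon/\alpha\le\gamma/2$.*

*Proof.* Part (a) is proved in Appendix A.5 and part (b) in Appendix A.4. ∎

**Comments on Theorem 3:** The second inequality in (a) shows that this loss does use the offline data. Each ranking keeps a share of its true margin proportional to its weight, up to $\eta$.

### 4.4 Separate Losses for the Two Kinds of Ranking

A reward agent that is told which pair is the learner's can discard the offline data, so Theorem 2 cannot hold for all such agents. A qualitative obstruction remains for those that insist on satisfying a ranking strictly.

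**Proposition 4.** *Fix distinct laws $e,\mu$ on three terminal states, with $e$ of full support. Let the reward agent minimize any objective that depends on the learner's law, $e$ and $\mu$, is continuous in $R$, and does not depend on the menu. Suppose that, when the learner's law is $e$, every minimizer satisfies $\langle e-\mu,R\rangle>0$. Then there is an instance with expert $e$ and offline ranking $\mu\preceq e$ in which no exact equilibrium has zero gap.*

*Proof.* See Appendix A.6. ∎

## 5 Examples

### 5.1 One Correct Ranking Displaces the Expert

We prove Theorem 1(a). Put $p=\beta/3$, $c=(1-p)/2$ and $s=7\sqrt\beta/30$. On three terminal states, take the menu
$$e=(c,c,p),\qquad \mu=(0,0,1),\qquad q=(\tfrac12-s,\tfrac12+s,0).$$
Under $r=(1,0,2/5)$, these have values $1/2-\beta/30$, $2/5$ and $1/2-s$. Thus $e$ is uniquely optimal, the ranking $\mu\preceq e$ is strictly correct, and
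$$\operatorname{gap}(q)=\gamma(s-\beta/30)\ge\gamma\sqrt\beta/5 .$$

Suppose the learner has law $\nu$ and plays $q$ with probability $\theta$. Then $\nu_2-\nu_1=2s\theta$ and $\theta\le\nu_1+\nu_2\le1$. Pointwise minimization gives $R=e/(e+\alpha\nu+\beta\mu)$, so $R_3\le p/(p+\beta)=1/4$. Since $c\ge\alpha/2$, convexity gives
$$\bar R:=\frac{R_1+R_2}{2}\ge\frac{c}{c+\alpha/2}\ge\frac12 .$$
Also,
$$R_1-R_2=\frac{2c\alpha s\theta}{(c+\alpha\nu_1)(c+\alpha\nu_2)}\le\frac{2\alpha s\theta}{c+\alpha\theta}\le\frac{4s}{3}.$$
Therefore
$$\langle q-e,R\rangle=p(\bar R-R_3)-s(R_1-R_2)\ge\frac{\beta}{12}-\frac{49\beta}{675}>0,$$
and $\langle e-\mu,R\rangle=(1-p)(\bar R-R_3)>0$. So $q$ is the unique best response. ∎

The ranking penalizes a state that the expert visits rarely. Avoiding that state gains order $\beta$ in learned reward. Distorting the other visits by $s$ costs only order $s^2$ in learned reward, but order $s$ in true reward.

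### 5.2 Every Single-Rollout Loss Has a Floor

The following case of the main lower bound has a short proof and a better constant.

**Proposition 5.** *Let $b\le1$. For every rule of order one and every $g<\gamma b/4$, some four-state instance with one offline ranking has an exact equilibrium of gap greater than $g$.*

*Proof.* Use terminal states $0,1,2$ and the expert $e=(\mathbf 1_1+\mathbf 1_2)/2$. With learner $\nu$ and ranking $\mu\preceq e$, the rule sees only $e$ and $\alpha\nu+\beta\mu$. Let $R$ be one of its outputs when this mixture equals
$$\bar q=(1-\beta/2)e+(\beta/2)\mathbf 1_0 .$$
By symmetry of the construction, assume $R(2)\ge R(1)$. The menu will be $\{e,\mu,\nu\}$.

If $R(0)\le R(2)$, take $\mu=(\mathbf 1_0+\mathbf 1_1)/2$ and $\nu=e+\frac b4(\mathbf 1_2-\mathbf 1_1)$. Then $\alpha\nu+\beta\mu=\bar q$ and $\langle\nu,R\rangle\ge\langle e,R\rangle\ge\langle\mu,R\rangle$. For small $\zeta>0$, the true reward $(0,1,\zeta)$ makes $e$ uniquely optimal and gives gap $\gamma b(1-\zeta)/4$.

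If $R(0)>R(2)$, take $\nu=\mu=\bar q$, which is a best response. The true reward $(0,1,1)$ gives gap $\gamma\beta/2\ge\gamma b/4$. ∎

The supremum loss guarantees gap $b$ at $\epsilon=0$ by Lemma A.2. For $b\le1$ it is therefore within a factor $4/\gamma$ of the best single-rollout loss.

## 6 Conclusion

Correct offline rankings can move the equilibrium of the ranking game away from an optimal expert. For $\beta\le1/2$, the worst-case cost is of order $\sqrt\beta$ under $L_k$. Changing the common loss can reduce it to order $\beta/m^2$ with $m$ rollouts per behavior, and no further.

**Limitations:** The lower bounds are worst-case statements about state-only observations and stochastic dynamics. They do not contradict the empirical benefits of rankings for exploration. Theorem 2 exhibits a bad equilibrium but does not show that training selects it. Our upper bounds concern population losses. We do not bound their sample complexity, and estimates of the polynomial loss may have large variance.

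## A Theory

We first prove the upper bound for $L_k$. We then establish an interpolation lemma, use it in two lower-bound constructions, and build the matching losses.

### A.1 Proof of Theorem 1(b)

Put
$$p^+=\alpha\rho^E+\sum_i\beta_i\rho_i^+,\qquad p^-=\alpha\rho^\pi+\sum_i\beta_i\rho_i^-,\qquad v=p^+-p^-,\qquad W=p^++p^- .$$
Sums below range over states with $W>0$. On these states the minimizer is $R^*=1/2+v/(2W)$, and the excess loss is $\sum W(R-R^*)^2\le\xi$. Let $V=\langle v,R^*\rangle=\sum v^2/(2W)$.

By $\epsilon$-optimality, Cauchy–Schwarz and the AM–GM inequality,
$$\alpha\epsilon+\beta\ \ge\ \langle v,R\rangle\ \ge\ V-\sqrt{2V\xi}\ \ge\ V/2-\xi .$$
The offline rankings are correct, $\sum v=0$ and $\sum W=2$. Hence
$$\alpha\operatorname{gap}(\pi)\le\langle v,r\rangle\le\tfrac12\|v\|_1\le\sqrt V .$$
Combining the two displays proves the claim. ∎

### A.2 Interpolation at Square Nodes

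Our lower bounds use menu MDPs with expert $e$, learner $\nu$ and rankings $\mu_i\preceq e$. A rule of order $m$ then depends on the dataset only through $e$ and the tensor
$$\alpha\nu^{\otimes m}+\sum_i\beta_i\mu_i^{\otimes m}.\tag{1}$$
The next lemma lets us change the learner while preserving (1).

**Lemma A.1.** *Let $\lambda_0,\dots,\lambda_m$ be the Lagrange basis for the nodes $0,1,4,\dots,m^2$. Put $\kappa_0=1$ and $\kappa_i=0$ for $i\ge1$. For $0<\tau\le1/10$ there are numbers $a_i>0$ with $\sum_i a_i\le6\tau$ such that $|\lambda_i(t)-\kappa_i|\le a_i$ whenever $|t|\le\tau$.*

*Proof.* With products taken over $1\le j\le m$,
$$\lambda_0(t)=\prod_j\Big(1-\frac t{j^2}\Big),\qquad
\lambda_i(t)=\frac t{i^2}\prod_{j\ne i}\Big(1-\frac t{j^2}\Big)\prod_{j\ne i}\frac{j^2}{j^2-i^2}\quad(i\ge1).$$
Factoring $j^2-i^2$ gives
$$\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2\,(m!)^2}{(m-i)!\,(m+i)!}\le2 .$$
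Moreover, $\prod_j(1+\tau/j^2)\le\exp(\pi^2\tau/6)<1.19$. It follows that
$$|\lambda_0(t)-1|\le\exp(\pi^2\tau/6)-1\le2\tau,\qquad|\lambda_i(t)|\le2.4\,\tau/i^2\quad(i\ge1).$$
Take these bounds as the $a_i$. Their sum is at most $(2+0.4\pi^2)\tau<6\tau$. ∎

### A.3 Small Offline Weight: Moving the Learner

We show that $G_m(\alpha,\epsilon)\ge\gamma b/(300m^2)$ when $b\le5$. Fix a rule of order $m$ for which every instance has an $\epsilon$-equilibrium.

**The first instance.** Put $\tau=b/50$, $\sigma=\tau/2$ and $h=1/(3m^2)$. On terminal states $(*,1,2)$, define
$$q(x,y)=\big(1-h(x+y+2\tau),\ h(x+\tau),\ h(y+\tau)\big).$$
This is a probability vector for $(x,y)\in[-\tau,m^2]^2$. The menu consists of the expert $e=q(-\sigma,-\sigma)$ and the behaviors $\mu_{ij}=q(i^2,j^2)$ for $0\le i,j\le m$.

The true reward is $(1,0,0)$. The gap of $q(x,y)$ is then $\gamma h(x+y+2\sigma)$, so $e$ is uniquely optimal.

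Using Lemma A.1, define
$$\Lambda_{ij}(x,y)=\lambda_i(x)\lambda_j(y),\qquad A_{ij}=(\kappa_i+a_i)(\kappa_j+a_j)-\kappa_i\kappa_j .$$
Then $|\Lambda_{ij}-\kappa_i\kappa_j|\le A_{ij}$ on $[-\tau,\tau]^2$, and $\sum A_{ij}\le(1+6\tau)^2-1\le16\tau$. Give the ranking $\mu_{ij}\preceq e$ the weight
$$\beta_{ij}=\frac{\beta A_{ij}}{\sum_{i',j'}A_{i'j'}}\ \ge\ \frac{\alpha bA_{ij}}{16\tau}\ \ge\ 2\alpha A_{ij}.\tag{2}$$

Let $(q(z),R)$ be an $\epsilon$-equilibrium of this instance. Both coordinates of $z$ are at least $-\sigma$. If either is nonnegative, the gap is at least $\gamma h\sigma=\gamma b/(300m^2)$ and we are done. So assume $z\in[-\sigma,0]^2$.

**Moving along a level set.** The function $(x,y)\mapsto\langle q(x,y),R\rangle$ is affine. It is therefore constant along some direction $u$ with $\|u\|_\infty=\sigma$. Changing the sign of $u$ if necessary, one coordinate equals $\sigma$. The two cases are symmetric, so assume $u_1=\sigma$.

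Put $z'=z+u\in[-\tau,\tau]^2$ and add $q(z')$ to the menu. Its value under $R$ equals that of $q(z)$, so it is $\epsilon$-optimal in the enlarged menu.

**Hiding the move.** Replace the offline weights by
$$\beta'_{ij}=\beta_{ij}+\alpha\big(\Lambda_{ij}(z)-\Lambda_{ij}(z')\big).$$
These are nonnegative by (2). They sum to $\beta$ because $\sum\Lambda_{ij}=1$.

Every entry of $q(x,y)^{\otimes m}$ has degree at most $m$ in each variable. Hence $q(x,y)^{\otimes m}=\sum\Lambda_{ij}(x,y)\mu_{ij}^{\otimes m}$, and
$$\alpha q(z')^{\otimes m}+\sum\beta'_{ij}\mu_{ij}^{\otimes m}=\alpha q(z)^{\otimes m}+\sum\beta_{ij}\mu_{ij}^{\otimes m}.$$
The tensor (1) is unchanged, so $(q(z'),R)$ is an $\epsilon$-equilibrium of the new game.

**Choosing the true reward.** For $\zeta\in(0,1)$, take $r'=(1,0,1-\zeta)$. The gap of $q(x,y)$ becomes
$$\gamma h\big[(x+\sigma)+\zeta(y+\sigma)\big].$$
This is positive at every $\mu_{ij}$. At $z'$ we have $x\ge0$ and $y\ge-2\sigma$, so it is at least $\gamma h\sigma(1-\zeta)>0$. The expert is thus uniquely optimal and all rankings are strictly correct. Letting $\zeta\downarrow0$ proves the bound. ∎

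### A.4 Hiding the Learner Among Offline Behaviors

Let $n\ge1$ and $d>0$ with $nd<1$. On terminal states $*,0,1,\dots,n$, define
$$e=(1-nd)\mathbf 1_*+d\sum_{l=1}^n\mathbf 1_l,\qquad q_l(t)=(1-nd-t)\mathbf 1_*+nd\,\mathbf 1_l+t\,\mathbf 1_0,$$
for $1\le l\le n$ and $0\le t\le1-nd$.

Given a learned reward $R$, let $j$ maximize $R(j)$ over $\{1,\dots,n\}$. Since $e$ is the average of the $q_l(0)$,
$$\langle q_j(t),R\rangle\ge\langle q_l(t),R\rangle\ \text{ for all }l,t,\qquad\langle q_j(0),R\rangle\ge\langle e,R\rangle.\tag{3}$$
For $\zeta\in(0,1)$, let the true reward $r_j$ equal $0$ at state $0$, $\zeta$ at state $j$, and $1$ elsewhere. Then
$$\langle e-q_l(t),r_j\rangle=\begin{cases}t+(n-1)d(1-\zeta),&l=j,\\ t-d(1-\zeta),&l\ne j.\end{cases}\tag{4}$$
Every $q_l(t)$ with $t\ge d$ is therefore strictly worse than $e$. So is $q_j(0)$ when $n\ge2$.

**Proof of Theorem 3(b).** Assume $\epsilon>0$. Take $n=\lfloor1/\alpha\rfloor$ and $d=\min\{\epsilon/\gamma,\,1/(n+1)\}$. The menu consists of $e$ and the $q_l(d)$. Let $R$ be an output of the rule on the uniform dataset of rankings $q_l(d)\preceq e$, and choose $j$ as above.

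Since $1/n\ge\alpha$, we may designate weight $\alpha$ of the $j$th pair as the learner's pair and treat the rest as offline data. We have $\langle q_j(d),R\rangle\ge\langle q_j(0),R\rangle-d$ and $\gamma d\le\epsilon$. By (3), $q_j(d)$ is $\epsilon$-optimal. By (4), $r_j$ gives a valid instance, and the gap tends to $\gamma nd$ as $\zeta\downarrow0$. ∎

**Order $m$ with $b\ge5$.** Take
$$d=\frac1{22m^2},\qquad n=\min\Big\{\Big\lfloor\frac1{3\alpha}\Big\rfloor,\ 11m^2\Big\},\qquad t_i=d(1+10i^2)\quad(0\le i\le m).$$
Then $n\ge2$, $nd\le1/2$ and $d\le t_i\le1/2$.

Put $c_i=\lambda_i(-1/10)$. Every polynomial $f$ of degree at most $m$ satisfies $f(0)=\sum c_if(t_i)$, and Lemma A.1 gives $\sum|c_i|\le1.6$. Consequently the positive measures
$$\omega=\delta_{1/2}+\sum_i(c_i)_+\delta_{t_i},\qquad\omega'=\delta_{1/2}+\delta_0+\sum_i(-c_i)_+\delta_{t_i}$$
have the same moments through degree $m$. Their common mass $Z$ is less than $3$.

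Form a dataset of rankings $q_l(t)\preceq e$ by drawing $l$ uniformly and $t$ from $\omega/Z$. Let $R$ be an output of the rule, and choose $j$ as above. Note that $1/(nZ)\ge\alpha$. There are two cases.

- If $R(0)>R(*)$, designate weight $\alpha$ at $q_j(1/2)$ as the learner. Learned values increase with $t$.
- If $R(0)\le R(*)$, replace $\omega$ by $\omega'$ for $l=j$ only. This preserves (1), because the entries of $q_j(t)^{\otimes m}$ have degree at most $m$ in $t$. Designate weight $\alpha$ at $q_j(0)$ as the learner. Learned values do not increase with $t$.

In either case, treat the remaining weight as offline data. Let the menu consist of $e$ and the behaviors in the resulting dataset. By (3), the learner is an exact best response to $R$. By (4), $r_j$ gives a valid instance with gap at least $\gamma(n-1)d(1-\zeta)$.

Finally, $\lfloor x\rfloor-1\ge x/3$ for $x\ge2$, so $n-1\ge\min\{b/9,\,10m^2\}$. Letting $\zeta\downarrow0$ yields
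$$G_m(\alpha,\epsilon)\ge\frac{\gamma}{198}\min\{1,b/m^2\}.$$

**Lower bound in Theorem 2.** Together with Appendix A.3, this gives $G_m\ge\frac\gamma{300}\min\{1,b/m^2\}$ for all $b$. Theorem 3(b) and $\lfloor1/\alpha\rfloor\ge1/(2\alpha)$ give $G_m\ge G_\infty\ge\frac\gamma2\min\{1,\epsilon/\alpha\}$. Therefore
$$\min\{1,\ \epsilon/\alpha+b/m^2\}\le302\,G_m/\gamma .\qquad∎$$

### A.5 Matching Losses

**Lemma A.2.** *Let $\phi$ be convex, nonincreasing and continuously differentiable on $[-1,1]$. Put $w=-\phi'$ and $M=\max_{0\le z\le1}zw(z)$. If $\epsilon\le1$ and $w(\epsilon)>0$, every $\epsilon$-equilibrium of the gap loss $\phi$ has gap at most $\epsilon+bM/w(\epsilon)$.*

*Proof.* Give the learner's pair index $0$ and weight $\beta_0=\alpha$. Let $g_i$ and $\hat g_i$ be the return differences of pair $i$ under $r$ and under $R$. Then $g_i\ge0$ for all $i$, $g_0$ is the imitation gap, and $\hat g_0\le\epsilon$.

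At the minimizer $R$, the derivative of the loss in the direction $r-R$ is nonnegative. Thus
$$\sum_{i\ge0}\beta_iw(\hat g_i)g_i\le\sum_{i\ge0}\beta_iw(\hat g_i)\hat g_i.\tag{5}$$
For $i\ge1$, the left-hand term is nonnegative and the right-hand term is at most $\beta_iM$. Hence $\alpha w(\hat g_0)(g_0-\hat g_0)\le\beta M$. Convexity gives $w(\hat g_0)\ge w(\epsilon)$, and the claim follows. ∎

**Proof of Theorem 3(a).** For $w(z)=1/(z_++\eta)$, the right side of (5) is at most one. Each term on the left is nonnegative, so $\beta_ig_i\le(\hat g_i)_++\eta$ for every $i$. The case $i=0$ is the imitation bound, and the other cases are the margin bounds. ∎

**Upper bound in Theorem 2.** A polynomial gap loss of degree at most $m$ has order $m$. This is because the $j$th power of an expected return difference is the expected product of $j$ independent sampled differences.

The supremum loss has $w=1$ and guarantees $\min\{1,\epsilon+b\}$. This settles the cases $m=1$ and $\epsilon>1/2$. Otherwise put
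$$n=\min\big\{\lfloor m/2\rfloor,\ \lfloor(2\epsilon)^{-1/2}\rfloor\big\}\ge1,$$
omitting the second entry when $\epsilon=0$.

The Chebyshev polynomial $T_n$ satisfies $|T_n|\le T_n(1)=1$, $|T_n'|\le T_n'(1)=n^2$ and $|T_n''|\le n^2(n^2-1)/3$ on $[-1,1]$ (Rivlin, 1990). Define the polynomials
$$F(y)=\frac{1-T_n(1-2y)}{2n^2y},\qquad w(z)=\int_z^1F(y)^2\,dy,\qquad\phi(z)=\int_z^1w(y)\,dy .$$
Then $\phi$ has degree $2n\le m$, and it is convex and nonincreasing on $[-1,1]$.

For $0<y\le1$, the bounds on $T_n$ and Taylor's theorem give
$$0\le F(y)\le\min\{1,\ 1/(n^2y)\},\qquad F(y)\ge1-n^2y/3 .$$
The upper bound implies $w(z)\le1/(n^4z)$ for $z>0$, so $M\le n^{-4}$. For $n\ge2$, the lower bound implies
$$w(0)\ge\int_0^{3/n^2}(1-n^2y/3)^2\,dy=n^{-2}.$$
The same holds for $n=1$, where $F=1$. Since $\epsilon\le1/(2n^2)$, we obtain $w(\epsilon)\ge w(0)-\epsilon\ge1/(2n^2)$.

Lemma A.2 now bounds the gap by $\epsilon+2b/n^2$. Our choice of $n$ gives $n^{-2}\le9/m^2+8\epsilon$. Using $1+b=1/\alpha$, the gap is at most
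$$\epsilon+16b\epsilon+\frac{18b}{m^2}\le18\Big(\frac\epsilon\alpha+\frac b{m^2}\Big).$$
Equilibria exist by convexity, and every gap is at most one. This completes the proof of Theorem 2. ∎

### A.6 Proof of Proposition 4

The set $K$ of minimizers at learner law $e$ is compact. Hence there is $\sigma>0$ with $\langle e-\mu,R\rangle\ge\sigma$ for all $R\in K$.

The orthogonal complement of $e-\mu$ in $\mathbb R^3$ is two-dimensional and contains the constants. It therefore contains a nonconstant $r\in(0,1)^3$. Choose a vector $u$ whose entries sum to zero and which has $\langle u,r\rangle<0$.

For small $t>0$, the vector $q=e+t(e-\mu)+t^2u$ is a probability vector, and
$$\langle q-e,R\rangle\ge t\sigma-t^2\|u\|_1>0\qquad\text{for all }R\in K.$$
Also $\langle q-e,r\rangle<0$. For sufficiently small $\zeta>0$, the true reward $r+\zeta(e-\mu)$ thus makes $e$ uniquely optimal in the menu $\{e,\mu,q\}$. A learner with zero gap must have law $e$, and $e$ is not a best response to any reward in $K$. ∎
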